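# The Fundamental Limit of Batch Speculative Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch speculative decoding checks $M$ draft sequences in one call to the target model. Yin, Chen, Huang and Wang (2024) left open how few calls are possible and whether an efficient algorithm achieves that number. This paper gives a linear-time unbiased algorithm and compares it with all others over the whole generation. For every draft model $p$, target $q$ and lookahead, its expected number of calls is at most $1+M'/M$ times that of any unbiased algorithm using $M'$ drafts from $p$ per call. The competitor may know $q$, correlate its drafts, carry state across rounds and backtrack. With unbounded lookahead, the same algorithm is minimax optimal among all oracle algorithms, speculative or not. When $\mathrm{KL}(q\|p)\le D$, we determine the minimax expected cost to within one call. Its leading term is $D/H_M$, where $H_M=1+\frac12+\dots+\frac1M$. When $q\le e^Dp$, we determine exactly the minimax latency distribution and the minimax bias under any budget of calls.

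## 1 Introduction

A large language model produces $T$ tokens in $T$ sequential forward passes. *Speculative decoding* [1, 2] shortens this chain. A cheap model $p$ proposes a continuation, and the target model $q$ scores all of it in one pass. A randomized rule then keeps part of the proposal, so that the output has exactly the law $q$.

Yin et al. [3] study the limits of this method in a model where drafting is free and each target call has unit cost. They show that the standard algorithm makes $\sum_n\mathbb E_q\,\mathsf{TV}(p_n,q_n)$ rejections on average, and that this is optimal for token-by-token rules with one draft. They also analyze one batch algorithm. They leave batch optimality open and name three missing pieces: a class broad enough to contain the many batch designs, the optimal rejection rate, and an efficient algorithm attaining it. This leads to the question:

*With $M$ sequences per call, how many calls does exact decoding require, and can one efficient algorithm compete with every other?*

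Our contributions are as follows.

We introduce *Min-Tag Decoding* (Algorithm 1). It runs block verification [4] on each draft, gives each resulting candidate a random tag, and keeps the candidate with the smallest tag. Theorem 1 shows that it is unbiased and gives its expected cost $\mathfrak C_{M,K}(p,q)$ exactly, where $K$ is the lookahead.

Our main result, Theorem 2, says that on every instance, every unbiased algorithm $\mathcal A$ that drafts from $p$ satisfies
$$\mathfrak C_{M,K}(p,q)\;\le\;\mathbb E[\text{calls of }\mathcal A]+\frac1M\,\mathbb E[\text{total drafts of }\mathcal A].$$
So the optimal cost with $M$ drafts lies between $\mathfrak C_{M,K}/2$ and $\mathfrak C_{M,K}$. There is no assumption on $(p,q)$ and no additive error.

Next, Theorem 3 identifies the optimal rate under unbounded lookahead. A call with $M$ independent drafts is worth $H_M$ nats of KL divergence, up to the log-likelihood ratio of one token.

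Finally, Section 4 removes every restriction on how queries are chosen. Theorems 4 and 5 give the minimax expected latency, the minimax tail latency, and the minimax tradeoff between latency and bias. They also imply that the factor two cannot be lowered below $5/4$ for any $M\ge2$.

Appendix A sketches the arguments. The remaining appendices contain the full proofs.

### 1.1 Related works

**Batch and block verification.** SpecTr [5] and SpecInfer [6] verify several drafts token by token, and the single-token optimum is studied in [7, 8]. Sun et al. [4] introduce block verification. They prove it optimal among single-draft verifiers that start afresh each round, and observe that carrying state can increase acceptance within a round. Weng et al. [9] extend it to trees. Thomas et al. [10] describe the one-round optimum for independent drafts by an exponentially large linear program and give a greedy algorithm.

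The closest algorithm to ours is that of Lin et al. [11]. It accepts a prefix $w$ with probability $q(w)[1-(1-\min\{1,p(w)/q(w)\})^M]$, is optimal for one round among conditionally independent couplings, and modifies the target in the next round. Our acceptance probability has the same form with the running minimum of $p/q$ from [4], and needs no such modification. These multi-draft optimality results concern a single token or a single round. Ours concern the whole generation and allow competitors with memory.

**Theoretical limits.** Pankratov and Alistarh [12] show that the gain from a deterministic draft tree is logarithmic in its size. Pan [13] gives a first-passage description and a cross-entropy rate for such trees. For independent random target rows, that paper also bounds the accepted length with $B$ draft nodes, to first order, by $\log B$ divided by the per-token KL divergence. Kobus and Gündüz [14] relate speedup to KL divergence through channel simulation. Our results hold at every fixed batch size, with explicit constants.

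**Borrowed ideas.** Selecting the candidate with the smallest random mark is familiar from exponential races [14, 15]. Partitioning a sequence into phases and comparing with a competitor that has fewer resources follows Sleator and Tarjan [16].

## 2 Preliminaries

### 2.1 Background for decoding problems

Fix a prompt, a finite vocabulary $\mathcal V$ with $V\ge2$ tokens, and a horizon $T$. A model assigns a *row* $q(\cdot|x)$, a distribution on $\mathcal V$, to every string $x$ of length less than $T$. We write $q(w|x)$ for the probability of the continuation $w$, and $w^-$ for $w$ without its last token. An *instance* is a pair of models $(p,q)$. The expressions $\mathrm{KL}(q\|p)$ and $q\le e^Dp$ refer to the laws on $\mathcal V^T$. Logarithms are natural.

**Block verification [4].** Let $c$ be the text committed so far, let $K\ge1$ be the lookahead, and put $k=\min\{K,T-1-|c|\}$. Suppress the conditioning on $c$. Set $a(\emptyset)=1$, and for a string $w$ and a token $z$ define
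$$a(wz)=\begin{cases}\min\{a(w)q(z|w),\,p(wz)\},&|w|<k,\\0,&|w|=k,\end{cases}\qquad \rho(wz)=a(w)q(z|w)-a(wz).$$
Given a draft of length $k$ from $p$, scan its prefixes from the longest to the empty one. At $w$, stop with probability
$$h(w)=\frac{\sum_z\rho(wz)}{p(w)-\sum_z a(wz)},$$
where $0/0=0$. This lies in $[0,1]$, because $\sum_z\rho(wz)=a(w)-\sum_za(wz)$ and $a\le p$. On stopping at $w$, sample $z$ in proportion to $\rho(wz)$ and return the *candidate* $wz$.

### 2.2 Problem Setup

**Definition 1 (Oracle call).** A *query* is a string $y$ with $|y|<T$. Its answer consists of the rows of $q$ at all prefixes of $y$, including $y$ itself. A *call* answers a list of queries. A string is *seen* once its row has been returned, and *scored* once all its proper prefixes are seen.

**Assumption 1.** As in [3], access to $p$ is free and every call costs one unit.

We write $N_{\mathcal A}$ for the number of calls of an algorithm $\mathcal A$, and $Q_{\mathcal A}$ for its total number of queries. In the setting $K=T$ of [3], calls and rejections differ by at most one. All algorithms halt almost surely. An algorithm is *unbiased* if its output has law $q$.

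**Definition 2 (The class $\mathcal F_K$).** An algorithm in $\mathcal F_K$ may depend on both $p$ and $q$. Before each call it uses its history to choose any number of scored strings of length less than $T$, called roots. Each root $v$ is extended to a query of length $\min\{|v|+K,T-1\}$. Given the history, each extension has law $p(\cdot|v)$. The joint law of the extensions and of any new private randomness is arbitrary. The output must be scored and have law $q$.

**Definition 3 (The class $\mathcal B_M$).** A *black-box* algorithm knows $p$, learns about $q$ only through calls, and may make arbitrary queries. The class $\mathcal B_M$ consists of those that make at most $M$ queries per call and are unbiased on every instance.

**Remark 1.** The class $\mathcal F_K$ covers the unbiased algorithms of [3], every unbiased verifier for independent drafts, and fixed-shape trees whose children are sampled from $p$, with one query per leaf. It also allows varying batch sizes, residual distributions carried across rounds, and returns to abandoned branches. The output must be scored, since otherwise an algorithm that knows $q$ would make no calls. Unbiased black-box algorithms meet this requirement automatically (Lemma 3).

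## 3 Analysis on Efficiency and Optimality for Batch Decoding

Block verification of $M$ independent drafts yields $M$ candidates. Keeping the longest would in general bias the output. We select by a tag instead, whose value turns out to be independent of the final output. Write $\mu(w)=a(w)/q(w)$ when $q(w)>0$.

> **Algorithm 1: Min-Tag Decoding** (batch size $M$, lookahead $K$)
>
> Start with $c=\emptyset$. While $|c|<T$:
> 1. Draw $M$ independent drafts of length $\min\{K,T-1-|c|\}$ from $p(\cdot|c)$, and query these extensions of $c$ in one call.
> 2. Run block verification independently on each draft, obtaining candidates $W^1,\dots,W^M$.
> 3. For each candidate $W$, draw a tag uniformly from $(\mu(W),\mu(W^-)]$.
> 4. Append to $c$ the candidate with the smallest tag.

A round takes $O(MKV)$ arithmetic operations, which is linear in the size of the oracle's answer.

We describe the whole run through a random partition of a target sample. Attach to every string $x$ an independent variable $U_x$, distributed as the minimum of $M$ independent uniforms on $[0,1]$. Then $\mathbb E U_x=1/(M+1)$.

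**Definition 4 (Cuts).** Position $0$ is a *cut* of every string $x$. After a cut $t<T$, the next cut is the smallest $n\in(t,|x|]$, if one exists, such that
$$U_{x_{1:t}}\;q(x_{t+1:n}|x_{1:t})>p(x_{t+1:n}|x_{1:t})\tag{1}$$
or $n=\min\{t+K+1,T\}$. For $x\in\mathcal V^T$, let $C(x)$ be the number of cuts smaller than $T$.

**Theorem 1 (Unbiasedness and efficiency).** *Let $X\sim q$ be independent of $(U_x)$. The output of Algorithm 1 and the successive lengths of its committed text have the same joint law as $X$ and its cuts. In particular, the algorithm is unbiased, and its expected number of calls is*
$$\mathfrak C_{M,K}(p,q):=\mathbb E\,C(X)=\sum_{n=0}^{T-1}\mathbb E\,\theta_n,$$
*where $\theta_0=1$ and*
$$\theta_n=1-\sum_{t=\max\{0,n-K\}}^{n-1}\theta_t\left[1-\Big(1-\min_{t\le j\le n}\frac{p(X_{t+1:j}|X_{1:t})}{q(X_{t+1:j}|X_{1:t})}\Big)^{M}\right].$$

The ratio for $j=t$ equals $1$. The formula uses only the probabilities that the two models assign to target text.

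### 3.1 Optimality of Min-Tag Decoding

**Theorem 2 (Instance-wise optimality).** *Fix $M,K\ge1$.*

*(1) For every instance $(p,q)$ and every $\mathcal A\in\mathcal F_K$,*
$$\mathfrak C_{M,K}(p,q)\le\mathbb E N_{\mathcal A}+\frac{\mathbb E Q_{\mathcal A}}{M}.\tag{2}$$
*If $\mathcal A$ makes at most $M'$ queries per call, the right side is at most $(1+M'/M)\,\mathbb EN_{\mathcal A}$.*

*(2) Let $q$ be random, with independent rows and $\mathbb E\,q(\cdot|x)=p(\cdot|x)$ for all $x$. Let $\mathcal A$ be any black-box algorithm that is unbiased on every instance and whose queries extend scored strings by at most $K$ tokens. Then (2) holds with both sides averaged over $q$.*

*(3) In either setting, suppose $\mathcal A$ makes at most $M$ queries per call. The number $N$ of calls of Algorithm 1 satisfies, for all integers $n\ge1$ and all $r>0$,*
$$\mathbb P(N>2n+r)\le\mathbb P(N_{\mathcal A}>n)+3n/r^2 .$$

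**Takeaways.** At equal batch size, sampled trees, optimal transport, memory, backtracking and full knowledge of $q$ can together save at most a factor of two. With $\lceil M'/\eta\rceil$ drafts, Algorithm 1 is within a factor $1+\eta$ of the optimum for $M'$ drafts. Part (2) extends the comparison to top-$k$ trees, sampling without replacement and every other way of choosing queries, when the drafter is calibrated in the stated sense. Part (3) shows that the guarantee also controls tail latency.

### 3.2 Analysis for the Optimal Rejection Rate

From here on $K=T$, as in [3]. For $X\sim q$, put
$$S_n=\log\frac{q(X_{1:n})}{p(X_{1:n})},\qquad S^*=\max_{0\le n\le T}S_n,\qquad s(p,q)=\mathbb E S^*.$$
Let $\sigma(D)$ be the solution $s\ge0$ of $s-\log(1+s)=D$. It satisfies $D\le\sigma(D)\le D+\log(2+2D)$.

**Theorem 3 (The harmonic law).** *Suppose $D=\mathrm{KL}(q\|p)$ is finite.*

*(1) We have $D\le s(p,q)\le\sigma(D)$ and*
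$$\mathfrak C_{M,T}(p,q)\le1+\frac{s(p,q)}{H_M}.$$

*(2) Suppose $q(z|x)\le e^\Delta p(z|x)$ for all $x$ and $z$. Every $\mathcal A\in\mathcal F_T$ that uses at most $M$ conditionally independent drafts per call satisfies*
$$\mathbb EN_{\mathcal A}\ge\frac{s(p,q)}{H_M+\Delta}.$$

**Takeaways.** For independent drafts, the optimal cost is $(1+o(1))\,\mathrm{KL}(q\|p)/H_M$ whenever $\Delta/H_M\to0$ and $\mathrm{KL}(q\|p)/H_M\to\infty$. Algorithm 1 attains it. For accurate drafters and long outputs, two drafts are therefore $3/2$ times as fast as one, and four drafts are $25/12$ times as fast.

**Bernoulli distributions.** Let the tokens be i.i.d., with law $\mathrm{Ber}(1/2)$ under $p$ and $\mathrm{Ber}(1/2+\varepsilon)$ under $q$. The batch algorithm of [3] rejects each token after the first of a round with probability $\varepsilon$. A round thus commits at most $1+1/\varepsilon$ tokens on average, so at least $T\varepsilon/(1+\varepsilon)$ calls are needed at every batch size. Here $\mathrm{KL}(q\|p)\le4T\varepsilon^2$. With $\varepsilon=T^{-1/2}$, that algorithm needs order $\sqrt T$ calls on average, while Algorithm 1 needs fewer than $8$. The passage from total variation to KL is already achieved by block verification ($M=1$). The tags supply the further factor $H_M$.

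## 4 Analysis on the Minimax Latency and the Optimal Latency–Bias Tradeoff

We now ask whether some entirely different use of the oracle could be faster. Let $Z_1,Z_2,\dots$ be independent copies of $-\log U_x$. Each is the maximum of $M$ independent standard exponentials, so
$$\mathbb P(Z_1\le z)=(1-e^{-z})^M,\qquad\mathbb EZ_1=H_M.$$
The suprema below range over all finite vocabularies, horizons and instances.

**Theorem 4 (Minimax latency).** *For all $D>0$ and $M\ge1$,*
$$\frac{1+\sigma(D)}{H_M}\;\le\;\inf_{\mathcal A\in\mathcal B_M}\ \sup_{\mathrm{KL}(q\|p)\le D}\mathbb EN_{\mathcal A}\;\le\;1+\frac{\sigma(D)}{H_M},\tag{3}$$
*and for every $n\ge1$,*
$$\inf_{\mathcal A\in\mathcal B_M}\ \sup_{q\le e^Dp}\mathbb P(N_{\mathcal A}>n)=\mathbb P(Z_1+\dots+Z_n<D).\tag{4}$$
*Algorithm 1 achieves the upper bound in (3) and the value in (4), without knowing $D$ or $n$.*

The two sides of (3) differ by less than one call, and they coincide for $M=1$.

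**Theorem 5 (Minimax Pareto front).** *Fix $D>0$, $M\ge1$ and $n\ge0$. Let $\mathcal A$ range over all black-box algorithms, possibly biased, that make at most $n$ calls of at most $M$ queries each. Write $\mathbb P^{\mathcal A}$ for the output law. Then*
$$\inf_{\mathcal A}\ \sup_{q\le e^Dp}\mathsf{TV}(\mathbb P^{\mathcal A},q)=\mathbb P(Z_1+\dots+Z_n+E<D),$$
*where $E$ is an independent standard exponential. The infimum is attained by running Algorithm 1 for at most $n$ calls and completing the text with a sample from $p$.*

**Main Takeaways.** In the worst case, speculation is an optimal use of the oracle. For fixed $M$ and large $D$, the optimal bias falls from near $1$ to near $0$ within $O(\sqrt D)$ calls of $D/H_M$. Tolerating a constant bias therefore saves only a lower-order number of calls.

Theorem 4 also shows that some loss in Theorem 2 is necessary.

**Corollary 1.** *Let $M\ge2$, $\mathcal A\in\mathcal B_M$ and $\eta>0$. There is an instance on which $\mathbb EN_{\mathcal A}\ge1+(1-1/M)^M-\eta$, while some algorithm in $\mathcal F_T$ finishes with one call of $M$ queries.*

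## 5 Discussions

**On the remaining constant.** At equal batch size $M\ge2$ and with $K=T$, the best instance-wise factor for a black-box algorithm lies between $1+(1-1/M)^M\ge5/4$ and $2$. We do not determine it. The lower bound uses correlated drafts, so the factor against independent drafts may be smaller.

**On the model.** We count calls and ignore drafting time and memory, so the results do not predict wall-clock speed. Theorem 2 assumes one autoregressive draft model. It does not cover drafters whose rows depend on where the round began. The lower bounds of Section 4 let the vocabulary grow, and structured targets may admit faster algorithms.

# Appendix

## A Proof Sketch

**Theorem 1.** A candidate and its tag have the law of a target sample stopped at an independent uniform threshold. Choosing the smallest tag changes the law of the threshold and nothing else.

**Theorem 2.** We place the cuts of Definition 4 on the *competitor's* output, which has law $q$. Each of its calls pays for one cut. To cover a further cut in the same call, some draft must satisfy (1), which has probability at most $1/(M+1)$. A geometric series charges $1/M$ to each draft.

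**Theorems 3–5.** Every round of Algorithm 1 but the last raises the log-likelihood ratio by at least a fresh copy of $Z_1$. Conversely, no draft from $p$ raises it by more than a standard exponential, in distribution. For arbitrary queries, we hide a random trap token at every prefix and obtain the same bound in the limit.

## B Proof of Theorem 1

Consider one round, in the notation of Section 2.1. The first lemma is the acceptance law of [4]. We include its proof for completeness.

**Lemma 1.** *Block verification returns $w$ with probability $\rho(w)$.*

*Proof.* We show by backward induction on $|w|\le k$ that the event "the draft begins with $w$ and the scan stops at length at least $|w|$" has probability $a(w)$.

The probability that the draft begins with $w$ and the scan reaches $w$ is $p(w)-\sum_za(wz)$. For $|w|=k$ this holds because $a(wz)=0$. For shorter $w$ it follows from the induction hypothesis. Multiplying by $h(w)$, the scan stops at $w$ with probability $\sum_z\rho(wz)=a(w)-\sum_za(wz)$. Adding the probability $\sum_z a(wz)$ of stopping at an extension of $w$ completes the induction.

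Since $a(\emptyset)=1$, the scan stops almost surely. The choice of the last token then gives $wz$ probability $\rho(wz)$. ∎

**Step 1: one candidate.** Let $q(w)>0$. The recursion for $a$ gives
$$\mu(w)=\min_{0\le j\le|w|}\frac{p(w_{1:j})}{q(w_{1:j})}\quad\text{if }|w|\le k,\qquad\mu(w)=0\quad\text{if }|w|=k+1.$$
Moreover, $\rho(w)=q(w)[\mu(w^-)-\mu(w)]$. If $q(w)=0$, then $\rho(w)=0$ because $a\le q$. By Lemma 1, a candidate $W$ and its tag $\xi$ satisfy
$$\mathbb P(W=w,\ \xi\in du)=q(w)\,\mathbf 1\{\mu(w)<u\le\mu(w^-)\}\,du.\tag{5}$$
Along every string of length $k+1$ with positive target probability, $\mu$ decreases from $1$ to $0$. For $u\in(0,1]$, exactly one prefix of that string therefore satisfies the condition in (5). Summing (5) over $w$ shows that $\xi$ is uniform.

**Step 2: the winner.** The $M$ candidate–tag pairs are independent. The law of the winning pair is thus (5) multiplied by $M(1-u)^{M-1}$, which is the density of $U_c$. The round appends $w$ with probability
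$$q(w|c)\;\mathbb P\big(\mu(w)<U_c\le\mu(w^-)\big).\tag{6}$$
For a string beginning with $cw$ that has a cut at $|c|$, the event in (6) says exactly that the next cut is at $|cw|$.

**Step 3: all rounds.** Multiply (6) over the rounds. The first factors multiply to $q(x)$, where $x$ is the output. The variables $U_c$ are independent, so the second factors multiply to the probability that $x$ has the given cuts. This proves the equality of joint laws.

Finally, condition on $X$. A position $n<T$ fails to be a cut exactly when there is a cut $t\in[n-K,n-1]$ for which (1) fails at all positions $t+1,\dots,n$. Such a $t$ is unique. The event that $t$ is a cut is independent of $U_{X_{1:t}}$, and $\mathbb P(U_x\le u)=1-(1-u)^M$. Hence $\theta_n=\mathbb P(n\text{ is a cut}\mid X)$ satisfies the stated recursion. ∎

## C Proof of Theorem 2

**Lemma 2.** *Fix a string $c$ and $u>0$. A continuation sampled from $p(\cdot|c)$ has a prefix $w$ with $u\,q(w|c)>p(w|c)$ with probability at most $u$.*

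*Proof.* Consider the strings $w$ that have this property while none of their proper prefixes does. None of them is a prefix of another. Summing over them gives $\sum_wp(w|c)\le u\sum_wq(w|c)\le u$. ∎

The next lemma is a standard indistinguishability argument, also used in [17].

**Lemma 3.** *A black-box algorithm that is unbiased on every instance almost surely outputs a scored string.*

*Proof.* Otherwise there are $x$ and $n<T$ such that, with positive probability, it outputs $x$ without seeing $x_{1:n}$. Change only the row at $x_{1:n}$, so that $x_{n+1}$ has probability zero. Those runs are unaffected. They now output a string of target probability zero, a contradiction. ∎

**Step 1: dividing the output among the calls.** For a query $y$ that is unseen before its call, let $f(y)$ be the length of its shortest prefix that is unseen at that time. A scored prefix of $y$ has length at most $f(y)$. In both settings, therefore,
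$$|y|\le f(y)+K.\tag{7}$$

Let $X$ be the output of $\mathcal A$. Let $d_i$ be the number of $n\in\{0,\dots,T-1\}$ such that $X_{1:n}$ is seen after $i$ calls. The seen strings are closed under taking prefixes, and $X$ is scored at the end. So $0=d_0\le\dots\le d_{N_{\mathcal A}}=T$, and:

$(\star)$ If $d_i>d_{i-1}$, some query $y$ of call $i$ begins with $X_{1:d_i-1}$ and has $f(y)=d_{i-1}$.

Take $(U_x)$ independent of $q$ and of the entire run of $\mathcal A$. Given $q$, the output $X$ has law $q$. By Theorem 1, $C(X)$ has the law of the number of calls of Algorithm 1.

For an unseen query $y$, define
$$G(y)=\big(\#\{\text{cuts of }y\text{ in }[f(y),|y|]\}-1\big)_+ .$$
Set $G(y)=0$ if $y$ was already seen. Let $G_i$ be the maximum of $G(y)$ over the queries of call $i$, with $G_i=0$ after the algorithm halts.

Whether $n$ is a cut of a string depends on that string only through its first $n$ tokens. By $(\star)$, $X$ has at most $1+G_i$ cuts in $[d_{i-1},d_i-1]$. These intervals partition $\{0,\dots,T-1\}$, so
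$$C(X)\le N_{\mathcal A}+\sum_{i\ge1}G_i.\tag{8}$$

**Step 2: one query covers few cuts.** Let $\mathcal H_{i-1}$ consist of the history before call $i$ and the variables $U_x$ at the strings seen so far. In setting (2), the history includes the algorithm's random seed. We claim that each query $y$ of call $i$ satisfies
$$\mathbb P(G(y)\ge g\mid\mathcal H_{i-1})\le(M+1)^{-g},\qquad g\ge1.\tag{9}$$

Expose $y$ from left to right. At stage $n$ we know $y_{1:n}$, together with the rows and the variables $U_x$ at its proper prefixes. This determines whether $n$ is a cut and whether $n\ge f(y)$. Suppose both hold, and put $c=y_{1:n}$.

Since $c$ was unseen, $U_c$ is independent of everything exposed, of the rest of $y$, and of the rows. By (7), $|y|<\min\{n+K+1,T\}$. So $y$ has another cut only if
$$U_c\,q(w|c)>p(w|c)\quad\text{for some prefix }w\text{ of }y_{n+1:|y|}.$$
Given $U_c=u$, this event has probability at most $u$ in both settings:

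- In setting (1), $c$ extends the root of $y$, so the rest of $y$ has law $p(\cdot|c)$. Lemma 2 applies.
- In setting (2), $y$ is determined by $\mathcal H_{i-1}$. The rows at $c$ and beyond are unseen and unexposed, so they are still independent with means given by $p$. The ratio $q(w|c)/p(w|c)$ along $y$ is therefore a nonnegative supermartingale starting at $1$. (Where $p$ vanishes, $q$ vanishes almost surely, and we set the ratio to $0$.) By Ville's inequality [18], such a process exceeds $1/u$ with probability at most $u$.

Thus each cut in $[f(y),|y|]$ is followed by another with conditional probability at most $\mathbb EU_c=1/(M+1)$. Applying this at the first $g$ such cuts proves (9).

**Step 3: summing.** Let $m_i$ be the number of queries in call $i$, with $m_i=0$ after halting. It is determined by $\mathcal H_{i-1}$. A union bound and (9) give
$$\mathbb E[G_i\mid\mathcal H_{i-1}]\le m_i\sum_{g\ge1}(M+1)^{-g}=\frac{m_i}{M}.$$
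Taking expectations in (8) proves parts (1) and (2).

For part (3), suppose $m_i\le M$. Then $\mathbb E[G_i|\mathcal H_{i-1}]\le1$ and
$$\mathbb E[G_i^2\mid\mathcal H_{i-1}]\le M\sum_{g\ge1}\frac{2g-1}{(M+1)^g}=\frac{M+2}{M}\le3.$$
Each $G_i$ is determined by $\mathcal H_i$. Hence $Y=\sum_{i\le n}(G_i-\mathbb E[G_i|\mathcal H_{i-1}])$ is a sum of martingale differences, and $\mathbb EY^2\le3n$. On the event $N_{\mathcal A}\le n$, (8) gives $C(X)\le2n+Y$. Chebyshev's inequality finishes the proof. ∎

## D Proof of Theorem 3

**Step 1: the upper bound.** When $K=T$, every cut strictly between $0$ and $T$ arises from (1). Given $X$, the values of $-\log U_x$ at successive cuts are independent copies $Z_1,Z_2,\dots$ of the variable in Section 4. We extend this sequence by fresh copies after the last cut below $T$. If $t_n$ is the $n$-th cut after $0$, then for $n\ge1$,
$$C(X)>n\quad\Longrightarrow\quad Z_1+\dots+Z_n<S_{t_n}\le S^*.\tag{10}$$
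So $C(X)\le\nu(S^*)$, where $\nu(z)=\min\{n\ge1:Z_1+\dots+Z_n\ge z\}$.

For $b\ge0$, we have $\mathbb E[Z_1-b\mid Z_1\ge b]\le H_M$. Indeed, condition on which of the $M$ exponentials exceed $b$. By memorylessness, the excess is then the maximum of at most $M$ fresh exponentials. The mean overshoot at time $\nu(z)$ is therefore at most $H_M$. Wald's identity gives $H_M\,\mathbb E\nu(z)\le z+H_M$. Averaging over $X$ yields $\mathfrak C_{M,T}\le1+s/H_M$, where $s=s(p,q)$.

**Step 2: comparing $s$ with $D$.** Clearly $s\ge\mathbb ES_T=D$. The other direction is a form of Doob's $L\log L$ inequality; compare [19].

Let $L_n=q(x_{1:n})/p(x_{1:n})$ and $L_n^*=\max_{j\le n}L_j$. The maximum increases only when $L^*_n=L_n$. A change of measure and the bound $1-1/v\le\log v$ give
$$\mathbb E_pL_T^*=1+\sum_{n=1}^T\mathbb E_p[L_n^*-L_{n-1}^*]=1+\sum_{n=1}^T\mathbb E_q\Big[1-\frac{L_{n-1}^*}{L_n^*}\Big]\le1+s.$$
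By Jensen's inequality,
$$s-D=\mathbb E_q\log\frac{L_T^*}{L_T}\le\log\mathbb E_q\frac{L_T^*}{L_T}\le\log\mathbb E_pL_T^*\le\log(1+s).$$
Thus $s\le\sigma(D)$. The tangent bound $\log(1+\sigma)\le\log2+(\sigma-1)/2$ gives $1+\sigma(D)\le2D+2$, and so $\sigma(D)\le D+\log(2+2D)$.

**Step 3: the lower bound.** For an unseen query $y$ with $f=f(y)$, let
$$R(y)=\max_{f\le n\le|y|}\log\frac{q(y_{f+1:n}|y_{1:f})}{p(y_{f+1:n}|y_{1:f})}\ge0,$$
and let $R(y)=0$ for a seen query. By Lemma 2 applied at $y_{1:f}$, we have $\mathbb P(R(y)>z)\le e^{-z}$ given the history. Let $R_i$ be the maximum of $R(y)$ over call $i$. Since the drafts are conditionally independent, the conditional mean of $R_i$ is at most
$$\int_0^\infty\big[1-(1-e^{-z})^M\big]\,dz=H_M.$$

For $d_{i-1}<n\le d_i$, property $(\star)$ gives $S_{n-1}-S_{d_{i-1}}\le R_i$. Also $S_n-S_{n-1}\le\Delta$. Hence $S^*\le\sum_{i\le N_{\mathcal A}}(R_i+\Delta)$. Taking expectations gives $s\le(H_M+\Delta)\,\mathbb EN_{\mathcal A}$. ∎

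## E Proofs of Section 4

### E.1 The hard instances

Let $p$ have uniform rows on $V$ tokens, and put $\lambda=-\log(1-1/V)$. Give each string of length less than $T$ an independent, uniformly random *trap* token. Call a string *clean* if none of its tokens is the trap of the preceding prefix.

Fix $\beta\in[0,1)$. At a clean prefix, $q$ gives probability $\beta/V$ to the trap and splits the rest equally among the other tokens. At all other prefixes, $q=p$.

For a black-box algorithm with at most $M$ queries per call, let $\ell_i$ be the greatest length of a clean scored string after $i$ calls. Thus $\ell_0=0$. We keep $\ell_i$ constant after the algorithm halts.

**Lemma 4.** *Given the seed and the traps at strings seen before call $i$, the increment $\ell_i-\ell_{i-1}$ is stochastically dominated by $Z_1/\lambda+M+1$.*

*Proof.* Under this conditioning the queries are fixed, and the traps at unseen strings are independent and uniform. Fix an integer $j\ge0$. Call an unseen query $y$ *long* if it has at least $j+M$ tokens after position $f(y)$.

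Suppose $\ell_i>\ell_{i-1}+j+M$, as witnessed by a clean string $x$. Then $x^-$ was unseen before the call and is a prefix of some query $y$. The string $y_{1:f(y)}$ is clean and was already scored, so $f(y)\le\ell_{i-1}$. Hence $y$ is long, and its first $j+M$ tokens after position $f(y)$ avoid the traps.

There are at most $M-1$ *branching* prefixes, at which two queries continue with different tokens. Every other unseen prefix that a query passes through has a single outgoing token. The events that these tokens are traps are independent, each with probability $1/V$.

For each long query, consider the event that it hits a trap at a non-branching prefix within those $j+M$ tokens. This event is increasing in the independent indicators, and it has probability at least $1-e^{-\lambda j}$. Harris's inequality [20] states that increasing events of independent variables are positively correlated. All long queries therefore hit a trap with probability at least $(1-e^{-\lambda j})^M$. It follows that
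$$\mathbb P(\ell_i-\ell_{i-1}\le j+M)\ge(1-e^{-\lambda j})^M=\mathbb P(\lceil Z_1/\lambda\rceil\le j).\qquad∎$$

Applying Lemma 4 call by call gives
$$\lambda\ell_n\ \le_{\rm st}\ Z_1+\dots+Z_n+n\lambda(M+1),\tag{11}$$
$$\mathbb E\,\ell_{N_{\mathcal A}}\le(H_M/\lambda+M+1)\,\mathbb EN_{\mathcal A}.\tag{12}$$
These statements average over the traps. A lower bound on an average holds for at least one choice of traps.

### E.2 Proof of Theorem 4

**Upper bounds.** The upper bound in (3) is Theorem 3(1). If $q\le e^Dp$, the same inequality holds for prefixes, so $S^*\le D$. Then (10) gives the upper bound in (4).

**Lower bound in (4).** Take $\beta=0$ and $T=\lfloor D/\lambda\rfloor$. The target is supported on clean strings, where $q/p=e^{\lambda T}\le e^D$. The output is clean, and it is scored by Lemma 3. So $N_{\mathcal A}\le n$ forces $\ell_n=T$. By (11),
$$\mathbb P(N_{\mathcal A}>n)\ge\mathbb P\big(Z_1+\dots+Z_n<\lambda T-n\lambda(M+1)\big).$$
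As $V\to\infty$, we have $\lambda\to0$ and $\lambda T\to D$. The right side tends to $\mathbb P(Z_1+\dots+Z_n<D)$.

**Lower bound in (3).** Fix $0<s<\sigma(D)$ and take $\beta=1/(1+s)$. The divergence of a row at a clean prefix is
$$\frac\beta V\log\beta+\Big(1-\frac\beta V\Big)\log\frac{V-\beta}{V-1}\le\frac\beta V\log\beta+\frac{1-\beta}{V-1}.$$
A target sample visits at most $V/\beta$ clean prefixes on average. By the chain rule, for every $T$ and every choice of traps,
$$\mathrm{KL}(q\|p)\le\frac{V}{V-1}\,s-\log(1+s).$$
This is at most $D$ for large $V$.

The longest clean prefix of the output is scored, and its mean length tends to $V/\beta-1$ as $T\to\infty$. By (12), the supremum of $\mathbb EN_{\mathcal A}$ is at least
$$\frac{V/\beta-1}{H_M/\lambda+M+1}.$$
Since $\lambda V\to1$, this tends to $(1+s)/H_M$ as $V\to\infty$. Let $s\uparrow\sigma(D)$. ∎

### E.3 Proof of Theorem 5

Write $\Sigma_n=Z_1+\dots+Z_n$, with $\Sigma_0=0$. Then
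$$\mathbb P(\Sigma_n+E<D)=1-\mathbb E\,e^{-(D-\Sigma_n)_+}.$$

**Upper bound.** Suppose Algorithm 1 has committed $c$ after $n$ calls, with $|c|=t_n<T$. If allowed to continue, it would produce a continuation with law $q(\cdot|c)$, by Theorem 1 applied from $c$. Since $q\le e^Dp$, we have $q(\cdot|c)\le e^{D-S_{t_n}}p(\cdot|c)$ on complete continuations. These two laws are therefore within total variation $1-e^{-(D-S_{t_n})}$.

In the representation of Theorem 1, (10) gives $\Sigma_n\le S_{t_n}\le D$ on this event. Averaging over $c$, the bias is at most $1-\mathbb Ee^{-(D-\Sigma_n)_+}$.

**Lower bound.** Take $\beta=0$ and $T=\lfloor D/\lambda\rfloor$ again. The bias is at least the probability that the output is not clean. Condition on the seed and the traps at seen strings, which determine the output.

If the longest scored prefix of the output is clean, its length is at most $\ell_n$. Every later token follows an unseen prefix, and independently avoids its trap with probability $e^{-\lambda}$. So the output is clean with conditional probability at most $e^{-(\lambda T-\lambda\ell_n)_+}$. By (11), the bias averaged over the traps is at least
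$$1-\mathbb E\exp\big(-(\lambda T-n\lambda(M+1)-\Sigma_n)_+\big).$$
Let $V\to\infty$. ∎

### E.4 Proof of Corollary 1

Apply (4) with $n=1$ and $D=\log M$. There is an instance with $q\le Mp$ on which $\mathbb P(N_{\mathcal A}>1)\ge(1-1/M)^M-\eta$. By Lemma 3, $N_{\mathcal A}\ge1$, so the bound on $\mathbb EN_{\mathcal A}$ follows.

An algorithm that knows $q$ can proceed as follows. It samples $X\sim q$ and places it in a uniformly random one of $M$ slots. It fills the other slots with samples from the distribution $(Mp-q)/(M-1)$. Every slot then has law $p$. One call on the first $T-1$ tokens of the slots scores $X$, and the algorithm outputs it. ∎
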